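# THE DEFICIENCY OF MULTIVARIATE STOCHASTIC ROOT FINDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown map $f$ from the unit ball of $\mathbb R^k$ to $\mathbb R^k$ is observed with noise at $n$ sequentially chosen points. Ruppert (1985) showed that its root $\theta$ can be estimated, to first order, as well as if $f$ were linear with known slope. We find how many observations must be lost in this comparison. Suppose that $k$ is fixed, $n$ is known in advance, $f$ has $s\ge3$ bounded derivatives, and $|f|$ grows at least linearly away from an interior root. No monotonicity is assumed. For Gaussian noise and the loss $|f(\hat\theta)|^2$, the minimax number of lost observations has exact order $(\log n)^{s/(s-1)}$. The upper bound extends to smooth state-dependent noise with exponential tails, and gives the efficient mean squared error matrix up to $O(n^{-2}(\log n)^{s/(s-1)})$. Earlier bounds for stochastic approximation lose a power of $n$ observations. In a finite-dimensional Gaussian regression model containing the quadratics, the locally minimax number is asymptotic to $2K\log n$, where $K$ is the value of an explicit extremal problem of Chebyshev type.

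*Key words and phrases.* Root finding, stochastic approximation, deficiency, second-order minimax risk, sequential design.

## 1. Introduction.

Robbins and Monro (1951) asked how to locate the root $\theta$ of a function $f$ when an experiment at $x$ yields only a random response with mean $f(x)$. Blum (1954) treated $\mathbb R^k$ under a sign condition on $(x-\theta)^tf(x)$. Ruppert (1985) dispensed with that condition by estimating the derivative of $f$. He judged his procedure against an experimenter who knows that $f(x)=D(x-\theta)$ and knows $D$. If the noise has covariance $S$, that experimenter achieves

$$E(\hat\theta-\theta)(\hat\theta-\theta)^t=\frac{\Sigma}{n},\qquad E|f(\hat\theta)|^2=\frac{\operatorname{tr}S}{n},\qquad \Sigma=D^{-1}SD^{-t}.\tag{1.1}$$

Ruppert's estimator has the same limit law. Under suitable conditions, so do the adaptive procedure of Wei (1987) and the averages of Ruppert (1988) and Polyak and Juditsky (1992).

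A limit law, however, does not notice the waste of $n^{0.99}$ observations. Following Hodges and Lehmann (1970), write the risk $E|f(\hat\theta)|^2$ as $\operatorname{tr}S/(n-d)$ and call $d$ the *deficiency*. The smallest attainable $d$ is the price, in experiments, of not knowing the shape of $f$. We show that, for Gaussian noise and known $n$, this price has order $(\log n)^{s/(s-1)}$ when $f$ has $s\ge3$ derivatives. It is unbounded even when $f$ is known to be quadratic. In such finite-dimensional models we find its locally minimax constant.

The procedure rests on an identity. Suppose that $N$ observations are taken at points $x_i$ with mean $\bar X$. Let $R$ be the sum of the responses, let $Z$ be the sum of the errors, and put $\Delta_h=\sum_i\{h(x_i)-h(\bar X)\}$ for any function $h$. Then

$$Nf(\bar X)=R-Z-\Delta_f.\tag{1.2}$$

The term $Z$ alone would give (1.1). Correcting for $R$ requires the first derivative of $f$, and correcting for $\Delta_f$ requires the second. Derivatives are expensive to estimate, so both terms should be small.

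An efficient Robbins–Monro design has $\Delta_f$ of order $\log n$ but $R$ of order $n^{1/2}$. The larger gains used with averaging reduce $R$ and increase $\Delta_f$. But $R$ needs to be small only once, at the end. We therefore use a batched form of

$$x_{i+1}=\bar x_i-\frac{N}{N-i}\,B\,\bar y_i.\tag{1.3}$$

Here $\bar x_i$ and $\bar y_i$ are the means of the first $i$ design points and responses, and $B$ is a crude estimate of $D^{-1}$. The factor $N/(N-i)$ ties the partial sums of the responses down like a Brownian bridge. It only doubles the sum of squares of the design.

One Newton–Raphson step, with a correction for curvature, finishes the procedure:

$$\hat\theta=\bar X-N^{-1}\hat D^{-1}\Big\{R-\tfrac12\sum_i\hat H[x_i-\bar X,\,x_i-\bar X]\Big\}.\tag{1.4}$$

If $m$ observations are spent on the derivative estimates $\hat D$ and $\hat H$, the deficiency is roughly $m+m^{-(s-2)/s}\log^2n$. Its minimum has order $(\log n)^{s/(s-1)}$. The main difficulty is that $Z$ has size $n^{1/2}$, so its covariance with the remainder cannot be handled by the Cauchy–Schwarz inequality.

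We turn to earlier work. Remainders for the averaged procedure were bounded by Moulines and Bach (2011) and by Gadat and Panloup (2023), who obtained $O(n^{-5/4})$ in the mean squared error. Li, Mou, Wainwright and Jordan (2022) obtained a higher-order term $n^{-3/2}$ in the squared error by variance reduction. Sheshukova et al. (2025) obtained $n^{-3/4}$ in the root mean squared error by extrapolation, and describe this exponent as the best known. The last two methods evaluate each realization of the noise at two points, which is not allowed here. These papers need fewer moments than we do, but none of their bounds gives a deficiency below $n^{1/2}$. Recent sharpness results, such as those of Zhang and Xie (2026), concern particular algorithms. Our lower bounds hold for all sequential designs.

Several ingredients are borrowed. Without the factor $N/(N-i)$, recursion (1.3) and its logarithmic sum of squares appear in Lai and Robbins (1979). Geometrically shrinking final phases were used, for another purpose, by Jain, Nagaraj and Netrapalli (2021). We use difference quotients of high order as in Fabian (1967), the leave-one-out argument of Stein (1972), and the design duality of Elfving (1952). The lower bounds use the van Trees inequality (Gill and Levit, 1995), here in a direction chosen after the data are seen. Summing that inequality over time is a known way to obtain logarithmic bounds (Keskin and Zeevi, 2014). Bounding the energy of a control by relative entropy goes back to Föllmer (1985).

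## 2. Notation and assumptions.

Let $\mathcal X$ be the closed unit ball of $\mathbb R^k$. We write $|\cdot|$ for Euclidean and operator norms. For a function $h$ on $\mathcal X$, $\|h\|_r$ is the largest supremum norm of its derivatives of orders $0,\dots,r$. Put $D(x)=f'(x)$ and $D=D(\theta)$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

A *procedure* chooses each $x_i\in\mathcal X$ from the past observations, possibly at random, and observes $Y_i$. After $n$ observations it returns $\hat\theta\in\mathcal X$. It may depend on $n$ and on the class to which $f$ belongs.

**F1.** For an integer $s\ge3$ and a constant $L$:

(i) $f$ is $s$ times continuously differentiable and $\|f\|_s\le L$.

(ii) $f(\theta)=0$ for some $|\theta|\le\frac12$.

(iii) $|f(x)|\ge|x-\theta|/L$ on $\mathcal X$.

The class of such $f$ is $\mathcal F_s(L)$.

**F2.** $V$ is a finite-dimensional space of real $C^3$ functions on $\mathcal X$ that contains all polynomials of degree at most 2. The function $f_0\in V^k$ satisfies F1 with $s=3$, and its root has $|\theta_0|<\frac12$. Put $\mathcal P_\delta=\{f\in V^k:\|f-f_0\|_3\le\delta\}$.

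We use two assumptions on the noise.

**N1.** $Y_i=f(x_i)+\xi_i$ with $\xi_i=\varepsilon_i(x_i)$. The $\varepsilon_i$ are i.i.d. random $C^2$ functions with mean zero, and $E\exp(\|\varepsilon_i\|_2/L')\le2$. Put $S(x)=\operatorname{Var}\varepsilon_i(x)$ and $S=S(\theta)$.

**N2.** $Y_i=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d. $N(0,S)$ and $S$ is a fixed positive definite matrix.

Under N2, the minimax deficiency $d_n(\mathcal C)$ of a class $\mathcal C$ is defined by

$$\inf_{\text{procedures}}\ \sup_{f\in\mathcal C}E|f(\hat\theta)|^2=\frac{\operatorname{tr}S}{n-d_n(\mathcal C)}.$$

The algorithm is described in A1 and A2. Points falling outside $\mathcal X$ are projected onto $\mathcal X$, and a singular matrix that is to be inverted is replaced by $I$.

**A1 (the main run).** The inputs are an integer $N\in[n/2,n]$, constants $0<\eta\le1$ and $\kappa$, a point $X_1$ and a matrix $B$.

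(i) Let $J$ be the largest integer for which the numbers

$$\lceil(1+\eta)^{\min(j-1,\,J-j)}\kappa\log n\rceil,\qquad 1\le j\le J,$$

have sum at most $N$. These are the batch sizes $n_j$, except that the surplus is added to batch $j_0=\lceil J/2\rceil$. Put $t_j=n_1+\dots+n_j$, $u_j=N+n_1-t_j$ and $n_0=n_{J+1}=n_1$.

(ii) Batch $j$ is observed at $X_j$. If $R_j$ is the sum of the first $t_j$ responses, then

$$X_{j+1}=t_j^{-1}\sum_{l\le j}n_lX_l-(t_j^{-1}+u_j^{-1})BR_j.$$

The symbols $\bar X$, $R$, $Z$ and $\Delta_h$ refer to these $N$ observations.

**A2 (the complete procedure).** Put $m=\lceil(\log n)^{s/(s-1)}\rceil$ and $\rho=m^{-1/(2s)}$.

(i) Take $\lceil\kappa_1\log n\rceil$ observations at each point of a fixed grid, and select the point whose mean response has least norm. Estimate the derivative there by difference quotients with a fixed step and the same number of replications. Let $B$ be the inverse of this estimate.

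(ii) From the selected point make $\lceil\log m\rceil$ steps $x\mapsto x-B\bar Y$, where $\bar Y$ is the mean of $\lceil m/\log m\rceil$ new observations at $x$. Call the result $X_1$.

(iii) Fix a finite subset of $\mathcal X$ that is unisolvent for polynomials of degree at most $s-1$. For each $z$ in it, take $m$ observations at $X_1+\rho z$. Let $\hat D$ and $\hat H$ be the first two derivatives at $X_1$ of the polynomial interpolating the means. If $|B\hat D-I|>\frac12$, replace $\hat D$ by $B^{-1}$.

(iv) Run A1 with $\eta=1$ on the remaining $N$ observations, and return (1.4).

An event is *negligible* if its probability is $O(n^{-50})$. Since $\mathcal X$ is bounded and the noise has exponential tails, such an event contributes $O(n^{-10})$ to the expectations below. We write $U=O_*(a)$ if, after $U$ is set to zero on a negligible event, $(E|U|^p)^{1/p}\le C_pa$ for every $p$.

REMARKS ON THE ASSUMPTIONS. F1 places no condition on the sign of $(x-\theta)^tf(x)$ or on the real parts of the eigenvalues of $D$. It also allows $|f|^2$ to have other local minima. N2 is a special case of N1. For small $\delta$, the inverse function theorem shows that all members of $\mathcal P_\delta$ satisfy F1 with a common $L$, and that $|\theta-\theta_0|\le C\delta$. Our constants depend on $k$, exponentially so in the case of the grid in A2(i).

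## 3. Theorems.

THEOREM 3.1. *Assume* F1 *and* N1. *The constants in* A2 *can be chosen, depending only on $k,s,L,L'$, so that*

$$E f(\hat\theta)f(\hat\theta)^t=\frac Sn+O\Big(\frac{(\log n)^{s/(s-1)}}{n^2}\Big),\qquad E(\hat\theta-\theta)(\hat\theta-\theta)^t=\frac\Sigma n+O\Big(\frac{(\log n)^{s/(s-1)}}{n^2}\Big).$$

*Both bounds are uniform in $f$ and in the law of the noise.*

THEOREM 3.2. *Assume* N2. *For each integer $s\ge3$ and each $L\ge2$, there are $c,C>0$ such that, for all large $n$,*

$$c(\log n)^{s/(s-1)}\le d_n(\mathcal F_s(L))\le C(\log n)^{s/(s-1)}.$$

THEOREM 3.3. *Assume* F2 *and* N2. *Put $D_0=f_0'(\theta_0)$, $\Sigma_0=D_0^{-1}SD_0^{-t}$ and*

$$K=\max\{-\operatorname{tr}(\Sigma_0v''(\theta_0)):\ v\in V,\ v(\theta_0)=1,\ |v|\le1\text{ on }\mathcal X\}.$$

*Then $K>0$, and*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{d_n(\mathcal P_\delta)}{\log n}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{d_n(\mathcal P_\delta)}{\log n}=2K.$$

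## 4. Proofs.

Throughout, $n$ is large. In A1 we have $J\sim2\log n/\log(1+\eta)$ and $n_j\asymp N(1+\eta)^{-|j-j_0|}$, with constants depending only on $\eta$.

Let $T_j$ be $X_j$ minus $B$ times the mean response in batch $j$. Put $\bar T_j=t_j^{-1}\sum_{1\le l\le j}n_lT_l$ and $T_0=\bar T_0=X_1$.

LEMMA 4.1. *As long as no projection occurs,*

$$X_j=\sum_{l=0}^{j-1}a_{jl}T_l\quad(1\le j\le J+1),\qquad BR=n_1(\bar T_J-X_{J+1}),\tag{4.1}$$

*where the $a_{jl}$ are nonrandom and $\sum_la_{jl}=1$. There are $\gamma<1$, $0<\omega\le\frac14$ and $C$, depending only on $\eta$, with the following property. If*

$$U_j=a_{j0}b_0+\sum_{1\le l<j}a_{jl}(M_lU_l+b_l),\qquad |M_l|\le2\omega,$$

*then*

$$\sqrt{n_j}\,|U_j|\le C\sum_{0\le l<j}\gamma^{j-l}\sqrt{n_l}\,|b_l|.\tag{4.2}$$

*For $j=J+1$ this remains true if the $a_{J+1,l}$ are replaced by the weights of $\bar T_J$.*

PROOF. By A1, $X_{j+1}=\bar T_j-BR_j/u_j$. Since $u_J=n_1$, this gives the formula for $R$. Also $BR_j=BR_{j-1}+n_j(X_j-T_j)$, so

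$$BR_j/u_j=BR_{j-1}/u_{j-1}+(n_j/u_j)(\bar T_{j-1}-T_j).$$

Hence $X_j=\bar T_{j-1}+\sum_{1\le i<j}(n_i/u_i)(T_i-\bar T_{i-1})$. The coefficients sum to one. They are $a_{10}=1$, $a_{j0}=-n_1/u_1$ for $j\ge2$, and

$$a_{jl}=n_l\Big\{\frac1{t_{j-1}}+\frac1{u_l}-\sum_{l<i<j}\frac{n_i}{u_it_{i-1}}\Big\},\qquad l\ge1.\tag{4.3}$$

Each term of the last sum is $O(1/N)$, because $n_i\le C\min(u_i,t_{i-1})$ and $\max(u_i,t_{i-1})\ge cN$. Next, $t_{j-1}\ge cn_j$ for $j\le j_0$, and $t_{j-1}\ge cN$ otherwise. Likewise $u_l\ge cn_l$ for $l\ge j_0$, and $u_l\ge cN$ otherwise. Finally, $\sqrt{n_jn_l}/N\le C(1+\eta)^{-(j-l)/2}$. Thus, for any fixed $\gamma_0\in((1+\eta)^{-1/2},1)$,

$$|a_{jl}|\sqrt{n_j/n_l}\le C_0\gamma_0^{j-l}.\tag{4.4}$$

The weights $n_l/N$ satisfy the same bound with $j=J+1$.

Put $U_0=0$ and $y_j=C_0\sum_{l<j}\gamma_0^{j-l}\sqrt{n_l}\,(2\omega|U_l|+|b_l|)$. Then $\sqrt{n_j}|U_j|\le y_j$, and

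$$y_{j+1}\le\gamma_0(1+2C_0\omega)y_j+C_0\sqrt{n_j}\,|b_j|.$$

Choose $\omega$ so that $\gamma=\gamma_0(1+2C_0\omega)<1$. □

LEMMA 4.2. *Assume* F1 *with $s=3$ and* N1, *and fix $\eta$ and $0<r\le\frac12$. There are $r_1\in(0,r]$ and $\kappa$ such that the following holds. Suppose that $B$ and $X_1$ are nonrandom, that $|BD(x)-I|\le\omega$ for $|x-\theta|\le r$, and that $|X_1-\theta|\le r_1$. Then, off a negligible event, no projection occurs in* A1. *Moreover, for every nonrandom $C^3$ function $h$,*

$$\sqrt{n_j}(X_j-\theta)=O_*(1+\gamma^j\sqrt{n_1}\,|X_1-\theta|),\qquad \bar X-\theta=O_*(n^{-1/2}),\tag{4.5}$$

$$R=O_*(\sqrt{\log n}),\qquad \Delta_h=O_*(\|h\|_2\log n),\qquad EZZ^t=NS+O(\log n),\tag{4.6}$$

$$E\,RZ^t=O(\log n),\qquad E\,\Delta_hZ^t=O(\|h\|_3\log n).\tag{4.7}$$

PROOF. Translate so that $\theta=0$. Note that $|B|,|B^{-1}|\le2L$.

*Localization.* Let $\bar\varepsilon_l$ be the mean of the noise functions in batch $l$. Let $\Omega_i$ be the event that, when $\varepsilon_i$ is replaced by zero,

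$$|\bar\varepsilon_l(0)|\le r_1\sqrt{n_1/n_l},\qquad \sup|\bar\varepsilon_l'|\le r_1,\qquad \|\bar\varepsilon_l\|_2\le2L'\qquad\text{for all }l.$$

Let $\Omega$ be the intersection of all the $\Omega_i$ with $\{\max_i\|\varepsilon_i\|_2\le r_1n_1\}$. Bernstein's inequality gives $P(\Omega^c)\le Cn^2e^{-cn_1}$. For the middle condition it is applied on a fixed finite net, which suffices by the third condition. Thus, given $r_1$, a large $\kappa$ makes $\Omega^c$ negligible.

Take $r_1\le L'$. On $\Omega$, the three inequalities hold with doubled right sides for the actual noise. They also do so when any one $\varepsilon_i$ is multiplied by a number in $[0,1]$. All pathwise bounds below cover these modified runs too.

If $|X_l|\le r$ and $r_1$ is small, then $T_l=M_lX_l-B\bar\varepsilon_l(0)$ with $|M_l|\le2\omega$. Induction with (4.2) gives

$$\sqrt{n_j}\,|X_j|\le Cr_1\sqrt{n_1}.\tag{4.8}$$

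For small $r_1$ this keeps every $X_j$ within $r/2$ of the root. The same application of (4.2), together with $\sqrt{n_l}\,\bar\varepsilon_l(0)=O_*(1)$, gives the first part of (4.5). By (4.1) it also gives the bound on $R$.

Put $w_j=1+\gamma^{j/2}\sqrt{n_1}$. Then $\sqrt{n_j}X_j=O_*(w_j)$ and $\sum_{j=0}^{J+1}w_j^2=O(\log n)$. Any weighted mean $\bar U=N^{-1}\sum n_jU_j$ satisfies

$$\sqrt N\,|\bar U|\le C\sum_j\gamma^{|j-j_0|}\sqrt{n_j}\,|U_j|.\tag{4.9}$$

Since $\sum\gamma^{|j-j_0|}w_j=O(1)$, the bound on $\bar X$ follows. Affine functions do not contribute to $\Delta_h$, so $|\Delta_h|\le\|h\|_2\sum n_j|X_j|^2$. This proves the bound on $\Delta_h$.

We have $D\sum n_jX_j=R-Z+O(\sum n_j|X_j|^2)$, so $E\sum n_jX_j=O(\log n)$. Also $EZZ^t=\sum n_jES(X_j)$, and $S(\cdot)$ has two bounded derivatives. Taylor's formula completes (4.6).

*Changing one observation.* To prove (4.7), normalize $h$ and subtract its affine part, so that $h(0)=0$, $h'(0)=0$ and $\|h\|_3\le C$. Let $F$ denote either $R$ or $\Delta_h=\sum n_lh(X_l)-Nh(\bar X)$.

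Let observation $i$ lie in batch $j$. Write $\partial_i$ for differentiation with respect to a vector added to $Y_i$, with the noise functions held fixed. From now on put $M_l=I-BD(X_l)-B\bar\varepsilon_l'(X_l)$. On $\Omega$,

$$\partial_iT_l=M_l\partial_iX_l-1_{\{l=j\}}B/n_j,\qquad \partial_i^2T_l=M_l\partial_i^2X_l+O(|\partial_iX_l|^2).$$

The derivatives of $X_l$ vanish for $l\le j$. For $l>j$, two applications of (4.2) give

$$\sqrt{n_l}\,|\partial_iX_l|\le\frac{C\gamma^{l-j}}{\sqrt{n_j}},\qquad \sqrt{n_l}\,|\partial_i^2X_l|\le\frac{C\gamma^{l-j}}{n_j\sqrt{n_1}}.$$

The derivatives of $\bar T_J$ obey the same bounds as those of $X_{J+1}$. Using (4.1), (4.8), (4.9) and $|h'(x)|\le C|x|$, we obtain

$$\partial_iF=O_*\Big(\frac{w_j+w_{J-j}}{\sqrt{n_j}}\Big),\qquad |\partial_i^2F|\le\frac C{n_j}\ \text{ on }\Omega.\tag{4.10}$$

Let $F_i$ and $F_i'$ be the values of $F$ and $\partial_iF$ when $\varepsilon_i$ is replaced by zero. On $\Omega$,

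$$F=F_i+F_i'\xi_i+O(|\xi_i|^2/n_j),\qquad \partial_iF=F_i'+O(|\xi_i|/n_j).$$

The collection $(F_i,F_i',X_j,\Omega_i)$ is independent of $\varepsilon_i$. Therefore

$$E\,1_{\Omega_i}(F_i+F_i'\xi_i)\xi_i^t=E\,1_{\Omega_i}F_i'S(X_j).$$

Replace $\Omega_i$ by $\Omega$, then $F_i'$ by $\partial_iF$, and then $S(X_j)$ by $S$. By (4.10), the error for observation $i$ is $O(w_j(w_j+w_{J-j})/n_j)$. Summing over $i$ yields

$$E\,FZ^t=E\Big[1_\Omega\sum_i\partial_iF\Big]S+O(\log n).\tag{4.11}$$

*Changing all observations.* Fix a unit vector $v$. A dot will denote the derivative at $t=0$ when $tv$ is added to every response, so $\dot F=\sum_i\partial_iF\,v$. Put $U_j=\dot X_j+D^{-1}v$. Because $\sum_la_{jl}=1$, these vectors satisfy the recursion of Lemma 4.1 with

$$b_0=D^{-1}v,\qquad b_l=B\{D(X_l)-D+\bar\varepsilon_l'(X_l)\}D^{-1}v.$$

The point $X_l$ is independent of the noise in batch $l$, so $\sqrt{n_l}\,b_l=O_*(w_l)$. Hence $\sqrt{n_j}\,U_j=O_*(w_j)$.

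The constant $D^{-1}v$ cancels in the formula (4.1) for $R$, which gives $\dot R=O_*(\sqrt{\log n})$. Further,

$$\dot\Delta_h=-\Delta_{h'D^{-1}v}+\sum_jn_jh'(X_j)U_j-Nh'(\bar X)\bar U=O_*(\log n),$$

by (4.6) and (4.9). The first term is where the third derivative is used. Now (4.7) follows from (4.11). □

PROOF OF THEOREM 3.1. Take $r=\omega/(4L^2)$, and take $r_1$ and $\kappa$ from Lemma 4.2. In A2(i), choose the grid and the step small and then $\kappa_1$ large. By F1(iii) and Bernstein's inequality, off a negligible event the selected point is within $r_1$ of $\theta$ and $|BD-I|\le\omega/2$. Then $|BD(x)-I|\le\omega$ for $|x-\theta|\le r$.

A step in A2(ii) multiplies the distance to $\theta$ by at most $\omega$ and adds $B$ times a mean of errors. Since $m/\log m\gg\log n$, the iterates stay within $r_1$ of $\theta$ off a negligible event. They end with

$$X_1-\theta=O_*((\log n)^{-1/2})=O_*(\rho^{s-1}).$$

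The interpolated means differ from the Taylor polynomial of $f$ at $X_1$ by $O_*(\rho^s+m^{-1/2})=O_*(\rho^s)$. Consequently

$$\hat D-D=O_*(\rho^{s-1}),\qquad \hat H-f''(\theta)=O_*(\rho^{s-2}).$$

The replacement in A2(iii) preserves the first bound, since it occurs only when $|\hat D-D|\ge c$. It also makes $\hat D^{-1}$ bounded. These stages use $O(m)$ observations. We apply Lemma 4.2 conditionally on them, and find that $X_j-\theta=O_*(n_j^{-1/2})$.

Put $g(x)=\frac12\hat H[x,x]$, $e=f-g$, $\Gamma=R-\Delta_g$ and $A=D\hat D^{-1}-I$. Then $\hat\theta=\bar X-\hat D^{-1}\Gamma/N$ and $\Gamma=O_*(\log n)$. By (1.2) and Taylor's formula,

$$Nf(\hat\theta)=-Z-W+O_*(n^{-1/2}\log n),\qquad W=\Delta_e+A\Gamma.\tag{4.12}$$

On the segment from $\bar X$ to $X_j$, the supremum of $|e''|$ is $O_*(\rho^{s-2}+n_j^{-1/2})=O_*(\rho^{s-2})$. There are $O(\log n)$ batches, so

$$W=O_*(\rho^{s-2}\log n)=O_*(\sqrt m).$$

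Given the preliminary stages, $W=\Delta_{e-Ag}+AR$ with $e,g,A$ fixed. Thus (4.7) gives $EWZ^t=O(\log n)$. Multiplying (4.12) by its transpose and using (4.6), we find

$$N^2Ef(\hat\theta)f(\hat\theta)^t=NS+O(m).$$

Since $N=n-O(m)$, this is the first assertion.

For the second, put $y=f(\hat\theta)$. By F1, $\hat\theta-\theta=D^{-1}y+q(y)+O(|y|^3)$, where $q$ is a nonrandom homogeneous quadratic map with bounded coefficients. Let $Z^0=\sum\varepsilon_i(\theta)$, summed over the main run. Each batch contributes $O_*(1)$ to $Z-Z^0$, so $Ny=-Z^0+O_*(\log n)$. The third moments of the i.i.d. sum $Z^0$ are $O(n)$. Hence the third moments of $y$ are $O(n^{-2}\log n)$, and $E|y|^4=O(n^{-2})$. The second assertion follows from the first. □

The lower bounds rest on the next lemma. In it, $E$ includes averaging over the prior.

LEMMA 4.3. *Assume* N2. *Let $f=f_0+\tau\sum_{b=1}^q\varphi_b\beta_b$, where $f_0$ is bounded, the $\varphi_b$ are bounded real functions, and $\varphi_1=1$. Let the coordinates of the $\beta_b\in\mathbb R^k$ be independent with density $\pi(t)\propto(1-t^2)_+^4$. Consider any procedure. Let $v=\sum c_b\varphi_b$, where the $c_b$ are functions of the data, $|c_b|\le C_1$ and $v(\hat\theta)=1$. Then*

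$$Ef(\hat\theta)f(\hat\theta)^t\succeq\frac{S}{E\sum_{i\le n}v(x_i)^2+C\tau^{-2}}.\tag{4.13}$$

*If also $E|f(\hat\theta)|^2\le\operatorname{tr}S/(n-d)$ with $0\le d\le n/2$, then*

$$E\sum_{i\le n}\{1-v(x_i)^2\}\le d+C\tau^{-2},\qquad E\Big|nf(\hat\theta)+\sum_{i\le n}\xi_i\Big|^2\le C(d+\tau^{-2}).\tag{4.14}$$

*Here $C$ depends only on $k,q,S$ and $C_1$.*

PROOF. Fix the data, including any randomization, and let $p$ be the posterior density of $\beta$. The design rule cancels from $p$, which is proportional to the prior times the Gaussian likelihood.

For $a\in\mathbb R^k$, let $\partial$ be the directional derivative in $\beta$ that moves each $\beta_b$ with velocity $c_bSa/\tau$. Then $\partial f=vSa$. The density $p$ is $C^2$ with compact support, so integration by parts gives

$$E[a^tf(\hat\theta)\,\partial\log p]=-a^tSa,$$

$$E(\partial\log p)^2=-E\,\partial^2\log p\le a^tSa\Big\{E\sum v(x_i)^2+C\tau^{-2}\Big\}.$$

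For the last inequality we used that $|(\log\pi)''|$ is integrable under $\pi$. The Cauchy–Schwarz inequality gives (4.13). Taking traces gives the first part of (4.14).

When $v=1$, we have $\partial\log p=a^t(\sum\xi_i+\nu)$, where $\nu$ depends only on $\beta$ and $E|\nu|^2\le C\tau^{-2}$. Summing the first identity over an orthonormal basis of vectors $a$, we get

$$E\Big|nf(\hat\theta)+\sum\xi_i+\nu\Big|^2=n^2E|f(\hat\theta)|^2-n\operatorname{tr}S+E|\nu|^2\le2d\operatorname{tr}S+C\tau^{-2}.$$

This proves the second part. □

PROOF OF THEOREM 3.2. The upper bound follows from Theorem 3.1.

For the lower bound, define $\rho$ by $\rho^{-(2s-2)}=c_1\log n$, with $c_1$ to be chosen. Put $\psi(x)=\frac12\arctan(x^1/\rho)$, where $x^1$ is the first coordinate of $x$. Use the prior of Lemma 4.3 with $f_0(x)=x$, basis $1,\cos\psi,\sin\psi$, and $\tau=c_0\rho^s$. If $c_0$ is small, every $f$ in its support belongs to $\mathcal F_s(2)$.

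Suppose that a procedure has Bayes risk at most $\operatorname{tr}S/(n-d)$, with $0\le d\le n/2$. Since $|f(x)-x|\le C\tau$, replacing $\hat\theta$ by 0 when $|\hat\theta|>\rho$ does not increase the loss. So assume $|\hat\theta|\le\rho$.

Let $z_i$ be $x_i^1$ clipped to $[-\rho,\rho]$, and take $v(x)=\cos(\psi(x)-\psi(\hat\theta))$. Then

$$1-v(x_i)^2\ge c\rho^{-2}(z_i-\hat\theta^1)^2.$$

Now regard $(z_i,0,\dots,0)$ as an estimator based on $i-1$ observations, and apply (4.13) with $v=1$. The first coordinate of $f$ depends only on $x^1$ and is 2-Lipschitz. Hence

$$E(z_i-\theta^1)^2\ge\frac{c}{i+C\tau^{-2}}.$$

Since $\tau^{-2}$ is of the order of a power of $\log n$, the sum of these bounds is at least $c\log n$. Also $nE|\hat\theta-\theta|^2\le C$. By (4.14),

$$d\ge c\rho^{-2}\log n-C\rho^{-2s}=(c-Cc_1)\rho^{-2}\log n,$$

where $c$ and $C$ do not depend on $c_1$. Take $c_1$ small. □

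PROOF OF THEOREM 3.3. The maximum defining $K$ exists by compactness. It is positive because $1-|x-\theta_0|^2/4$ is feasible. The limits in $\delta$ exist by monotonicity. Fix a small $\alpha>0$.

*Lower bound.* Let $v_*$ attain $K$, and put

$$\bar v=(1-\alpha)v_*+\alpha(1-|x-\theta_0|^2/4),\qquad Q=-\bar v''(\theta_0).$$

Then $-1+\alpha\le\bar v\le1-\alpha|x-\theta_0|^2/4$. The matrix $Q$ is positive definite, and $\operatorname{tr}(Q\Sigma_0)\ge(1-\alpha)K$. Write $|u|_Q^2=u^tQu$. For $t$ near $\theta_0$ define

$$v_t(x)=1+\bar v(x)-\bar v(t)-\bar v'(t)(x-t).$$

This function lies in $V$, equals 1 at $t$, and tends uniformly to $\bar v$ as $t\to\theta_0$.

Choose a small $r$, and then a much smaller $\delta$. Put $\tilde x=x$ if $|x-\theta_0|\le r$, and $\tilde x=\theta_0$ otherwise. For $|t-\theta_0|\le C\delta$ and all $x\in\mathcal X$,

$$1-v_t(x)^2\ge(1-\alpha)|\tilde x-t|_Q^2,\qquad 1-v_t(x)^2\ge c\{|x-t|^2+|x-\tilde x|\}.\tag{4.15}$$

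For $|x-\theta_0|\le r$ this is Taylor's formula. Elsewhere the left side is bounded below by a positive constant independent of $\delta$.

Use the prior of Lemma 4.3 with a basis of $V$ and with $\tau$ fixed so that it is supported in $\mathcal P_\delta$. Suppose that the Bayes risk is at most $\operatorname{tr}S/(n-d)$, with $1\le d\le n/2$. As before, we may assume $|\hat\theta-\theta_0|\le C\delta$. For the rest of the lower bound, constants may depend on $\alpha,r,\delta$, but not on $d$.

By (4.14) with $v=v_{\hat\theta}$ and by (4.15),

$$E\sum\{|x_i-\hat\theta|^2+|x_i-\tilde x_i|\}\le Cd.$$

Next take $v(x)=1-b^t(x-\hat\theta)$, where $b$ is a unit vector in the direction of $\sum(x_i-\hat\theta)$. For this choice,

$$\sum\{1-v(x_i)^2\}\ge2\Big|\sum(x_i-\hat\theta)\Big|-\sum|x_i-\hat\theta|^2.$$

Thus $E|\sum(x_i-\hat\theta)|\le Cd$. We also have $f(\hat\theta)=D(\hat\theta-\theta)+O(|\hat\theta-\theta|^2)$ and $nE|\hat\theta-\theta|^2\le C$. Combining these facts with the second part of (4.14), and writing $y_i=\tilde x_i-\theta$, we obtain

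$$E\sum_{i\le n}|y_i|^2\le Cd,\qquad E\Big|\sum_{i\le n}(y_i+D^{-1}\xi_i)\Big|\le Cd.\tag{4.16}$$

The first inequality in (4.15) gives the sharper statement

$$d+C\ge(1-\alpha)^2E\sum_{i\le n}|y_i|_Q^2.\tag{4.17}$$

We may suppose that $d\le3K\log n$. We show that each half of the experiment contributes about $K\log n$ to (4.17).

For the first half, smallness of $r$ and $\delta$ gives $|y_i|_Q^2\ge(1-\alpha)|D_0^{-1}f(\tilde x_i)|_Q^2$. Apply (4.13) with $v=1$ to each estimator $\tilde x_i$, and sum. This yields

$$E\sum_{i\le n/2}|y_i|_Q^2\ge(1-\alpha-o(1))\operatorname{tr}(Q\Sigma_0)\log n.\tag{4.18}$$

For the second half, fix $a\ne0$ and put

$$\sigma^2=a^t\Sigma a,\qquad \mu_i=a^ty_i/\sigma,\qquad \zeta_i=a^tD^{-1}\xi_i/\sigma.$$

Given $f$ and the past, $\mu_i$ is fixed and bounded, and $\zeta_i$ is standard normal. Let $P'$ have density $\exp\{-\sum_{i>n/2}(\mu_i\zeta_i+\mu_i^2/2)\}$ with respect to $P$. Under $P'$, the variables $\mu_i+\zeta_i$ with $i>n/2$ are independent standard normals, independent of the first half.

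Let $G$ be the event $|\sum_{i\le n}(\mu_i+\zeta_i)|\le\log^2n$. Then $P'(G)\le Cn^{-1/2}\log^2n$, whereas $P(G)\to1$ by (4.16). The data-processing inequality for relative entropy gives

$$\tfrac12E\sum_{i>n/2}\mu_i^2=E\log\frac{dP}{dP'}\ge P(G)\log\frac1{P'(G)}-\log2\ge(\tfrac12-o(1))\log n.$$

For small $\delta$, $\Sigma\succeq(1-\alpha)\Sigma_0$ throughout $\mathcal P_\delta$. Writing $Q$ as a sum of matrices $aa^t$, we see that (4.18) also holds for the sum over $i>n/2$. By (4.17),

$$\liminf_n d_n(\mathcal P_\delta)/\log n\ge2(1-\alpha)^4K.$$

*Upper bound.* For $h\in V$, and coordinatewise for $h\in V^k$, put

$$\mathcal Mh=\operatorname{tr}(\Sigma_0h''(\theta_0)),\qquad \mathcal Lh=\mathcal Mh-h'(\theta_0)D_0^{-1}\mathcal Mf_0.$$

A feasible $v$ has $v'(\theta_0)=0$. Setting $h=1-v$, we get

$$K=\max\{\mathcal Lh:\ h\in V,\ h(\theta_0)=0,\ 0\le h\le2\text{ on }\mathcal X\}.$$

By compactness, the maximum is at most $K+\alpha$ when the inequalities are imposed only on a suitable finite set $\{z_a\}$. Linear programming duality provides numbers $\lambda_a$ such that

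$$\mathcal Lh=\sum_a\lambda_a\{h(z_a)-h(\theta_0)\}\quad(h\in V),\qquad 2\sum_a\lambda_a^+\le K+\alpha.\tag{4.19}$$

Discard the points with $\lambda_a=0$. Fix $\eta$ and put $\ell=\eta\log n/\log(1+\eta)$. From now on, constants may depend on $\alpha$ and $\eta$ but not on $\delta$, and $n$ is large depending on $\delta$. The procedure has three stages.

First, take $\lceil\delta\log n\rceil$ observations at each point of a fixed set unisolvent for $V$. Let $g\in V^k$ interpolate the means, and replace $g$ by $f_0$ if $\|g-f_0\|_3>2\delta$. Then $e=f-g$ satisfies

$$\|e\|_3\le3\delta,\qquad \|e\|_3=O_*((\delta\log n)^{-1/2}).$$

Second, take $\lceil\ell|\lambda_a|\rceil$ observations at each $z_a$, with mean $\bar Y_a$. Put $\zeta=\ell\sum\lambda_a\{\bar Y_a-f(z_a)\}$.

Third, run A1 on the remaining $N$ observations with $B=D_0^{-1}$ and $X_1=\theta_0$. For small $\delta$, Lemma 4.2 applies with constants independent of $\delta$. Put $N'=N-\ell\sum\lambda_a$, and return

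$$\hat\theta=\bar X-g'(\bar X)^{-1}\Gamma/N',\qquad \Gamma=R-\Delta_g-\ell\sum_a\lambda_a\{\bar Y_a-g(z_a)+g(\bar X)\}.$$

We first show that, for nonrandom $h$,

$$\Delta_h=\ell\,\mathcal Mh+O_*(\delta\|h\|_3\log n).\tag{4.20}$$

Let $\bar\xi_l$ be the mean error in batch $l$, and put $X_j^0=-\sum_{1\le l<j}a_{jl}B\bar\xi_l$. We have $|x-\theta-Bf(x)|\le C(\delta+|x-\theta|)|x-\theta|$, and $X_j-\theta=O_*(\delta)$ by (4.5). Therefore (4.1) and (4.4) give

$$\sqrt{n_j}(X_j-\theta-X_j^0)=O_*(\delta w_j).$$

The Gaussian vector $\sqrt{n_j}X_j^0$ has covariance $\sigma_j\Sigma_0$, where $\sigma_j=n_j\sum_{l\ge1}a_{jl}^2/n_l\le C$. Let the distances from $j$ to $1$, $j_0$ and $J$ tend to infinity.

If $j<j_0$, only the first term of (4.3) contributes in the limit, and $\sigma_j=n_j/t_{j-1}+o(1)\to\eta$. If $j>j_0$, only the second contributes. In that case $n_l/u_l\to\eta$ for fixed $j-l$, so dominated convergence, justified by (4.4), gives $\sigma_j\to\eta^2\sum_{i\ge1}(1+\eta)^{-i}=\eta$. Hence $\sum\sigma_j\sim\eta J\sim2\ell$.

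By (4.4), the cross-covariances of these Gaussian vectors decay geometrically. So $\sum n_jX_j^0(X_j^0)^t$ differs from its mean by $O_*(\sqrt J)$. Consequently

$$\sum n_j(X_j-\bar X)(X_j-\bar X)^t=2\ell\Sigma_0+O_*(\delta\log n),$$

and Taylor's formula gives (4.20).

Near $\theta_0$ put $A(x)=e'(x)g'(x)^{-1}$. Both $A$ and its derivative are $O(\|e\|_3)$. By (1.2) and Taylor's formula,

$$N'f(\hat\theta)=-Z+\zeta-W+O_*(n^{-1}\log^2n),$$

$$W=\Delta_e+A(\bar X)\Gamma-\ell\sum_a\lambda_a\{e(z_a)-e(\bar X)\}.$$

Apply (4.20) conditionally on the first two stages. Since $R$ and $\zeta$ are $O_*(\sqrt{\log n})$, we get $\Gamma=-\ell\mathcal Mf_0+O_*(\delta\log n)$. The first two terms of $W$ therefore add up to $\ell\mathcal Le$, and by (4.19) the last is $-\ell\mathcal Le$. In each case the error is $\|e\|_3\,O_*(\delta\log n)$. Thus $W=O_*(\sqrt{\delta\log n})$.

Replacing $\bar X$ by $\theta$ in $e(\bar X)$, $g(\bar X)$ and $A(\bar X)$ changes $W$ by $O_*(\delta n^{-1/2}\log n)$. Given the first two stages, what remains is a constant plus $\Delta_{e-A(\theta)g}+A(\theta)R$. So (4.7) gives $EW^tZ=O(\delta\log n)$.

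Finally, $Z$ and $\zeta$ are independent, and

$$E|Z-\zeta|^2\le\Big(N+\ell\sum|\lambda_a|\Big)\operatorname{tr}S\le n\operatorname{tr}S.$$

It follows that, uniformly on $\mathcal P_\delta$,

$$E|f(\hat\theta)|^2\le\frac{n\operatorname{tr}S+C\sqrt\delta\log n}{N'^2},\qquad N'=n-2\ell\sum\lambda_a^++O(\delta\log n).$$

By (4.19), $d_n(\mathcal P_\delta)\le2(K+\alpha)\ell+C\sqrt\delta\log n$. Let $n\to\infty$, then $\delta\to0$, and then $\alpha,\eta\to0$. □

## 5. Polynomial regression.

The constant in Theorem 3.3 is explicit in simple cases. Let $\theta_0=0$, and let $V$ be the polynomials of degree at most 2. The feasible functions are $1-x^tAx$ with $0\preceq A\preceq2I$. The locally minimax deficiency is therefore asymptotic to

$$8\operatorname{tr}(D_0^{-1}SD_0^{-t})\log n.$$

This holds even if $f_0$ itself is linear. The mere possibility of curvature has to be paid for.

Next let $k=1$, $S=\sigma^2$ and $\theta_0=0$, and let $V$ be the polynomials of degree at most $q$, with $q\ge2$ even. If $v$ is feasible, then $v(\sin t)$ is a trigonometric polynomial of degree at most $q$ bounded by 1. Bernstein's inequality for derivatives gives $|v''(0)|\le q^2$. The Chebyshev polynomial, with the appropriate sign, attains equality. The locally minimax deficiency is asymptotic to

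$$\frac{2q^2\sigma^2}{f_0'(0)^2}\log n.$$

The proof explains the factor 2. One half of the loss is incurred in approaching the root. The other half is incurred in bringing the mean of the design to the final estimate.

This second task is why our procedures must know $n$. Under F2 and N2, fix a small $\delta$. Suppose that one design sequence has deficiency at most $d$ on $\mathcal P_\delta$ at every time $n\in[N,2N]$, where $1\le d\le N/2$. Then (4.16) holds at all these times. On a block of length $b=\lceil C'd^2\rceil$, with $C'$ large, the sum of the $D^{-1}\xi_i$ has expected norm of order $\sqrt b$. So (4.16) forces $E|\sum y_i|\ge c\sqrt b$, and hence $E\sum|y_i|^2\ge c^2$, on each block in $[N,2N]$. Adding over blocks gives $Cd\ge\lfloor N/b\rfloor$, that is, $d\ge cN^{1/3}$. A logarithmic deficiency is thus impossible at all sample sizes at once.
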